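# LIMITS OF THE CONVERGENCE GUARANTEE FOR NONNEGATIVE MATRIX FACTORIZATION WITH β-DIVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines when nonnegative matrix factorization with β-divergence and inner dimension $K$ has an optimal solution for all positive data. This holds exactly in three cases: $K=1$; $K\in\{2,3\}$ with $\beta>-1$; and $K\ge4$ with $\beta\ge0$. For every other pair $(\beta,K)$, we construct an open set of positive matrices with no optimal solution. On these data, the approximation computed by the convergence-guaranteed multiplicative algorithm diverges from every positive initialization whose objective value is close enough to the infimum.

## 1. INTRODUCTION

Nonnegative matrix factorization (NMF) approximates a data matrix $Y$ by a product $HU$ of nonnegative matrices. The error is commonly measured by a β-divergence. The values $\beta=2,1,0$ give the Euclidean, Kullback-Leibler and Itakura-Saito costs. Negative values arise from Tweedie likelihoods, with $\beta=-1$ corresponding to the inverse Gaussian distribution [1].

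Nakano et al. [2], and independently Févotte and Idier [3], found multiplicative updates under which the objective is non-increasing for every real $\beta$. The objective values therefore converge. Convergence to a stationary point is asserted in [2] as a general property of the auxiliary function method, whereas [3] cautions that it does not follow from monotonicity. Later analyses obtain stationarity after adding regularization [4] or a positive lower bound on the factors [5].

This paper shows that the guarantee of [2] cannot be extended from objective values to iterates for any negative $\beta$. The obstruction is that the problem may have no solution, even when all data are positive and none is missing. We find the exact range of $(\beta,K)$ in which this happens. To our knowledge, this range was not known.

Section 2 sets up the problem and Section 3 recalls earlier results. Section 4 states and proves the classification, and Section 5 bounds the size of the examples.

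## 2. NONNEGATIVE MATRIX FACTORIZATION WITH β-DIVERGENCE

Let $Y$ be an entrywise positive $\Omega\times T$ matrix, with rows indexed by $x$ and columns by $y$. Let $\mathcal M$ be the set of products $X=HU$ of nonnegative matrices with inner dimension $K$. This set is closed, as one sees by normalizing the columns of $H$. We write $W^k_{xy}=H_{xk}U_{ky}$ for the $k$-th component, and
$$J(X)=\sum_{x,y}d_\beta(Y_{xy}|X_{xy}),\qquad J_{\inf}=\inf_{\mathcal M}J.$$
For scalars,
$$d_\beta(Y|X)=\frac{Y^\beta}{\beta(\beta-1)}+\frac{X^\beta}{\beta}-\frac{YX^{\beta-1}}{\beta-1},$$
with the cases $\beta=0,1$ and $X=0$ defined by limits.

Suppose that $\beta<0$, and put $b=-\beta$. Then $d_\beta(Y|0)=\infty$, but $d_\beta(Y|\infty)=Y^\beta/(\beta(\beta-1))$ is finite. The advantage of a finite entry over an infinite one is
$$d_\beta(Y|\infty)-d_\beta(Y|X)=\frac{X^{-b}}{b}-\frac{YX^{-b-1}}{1+b}.\tag{1}$$
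This is at most $X^{-b}/b$, and is asymptotic to that bound as $X\to\infty$.

Let $\overline{\mathcal M}$ be the closure in $(0,\infty]^{\Omega\times T}$ of the products of positive factors. Its finite elements are the positive elements of $\mathcal M$. By compactness of $[0,\infty]^{\Omega\times T}$, the value $J_{\inf}$ is attained on $\overline{\mathcal M}$. A matrix attaining it will be called an *extended minimizer*.

## 3. PREVIOUS RESULTS

### 3.1. Multiplicative algorithms

The algorithm of [2], denoted AUX, multiplies $H_{xk}$ by $(Q_{xk}/P_{xk})^\varphi$, where
$$P_{xk}=\sum_yW^k_{xy}X_{xy}^{\beta-1},\qquad Q_{xk}=\sum_yW^k_{xy}Y_{xy}X_{xy}^{\beta-2}.$$
It then updates $U$ by the transposed rule. For $\beta<1$, the exponent is $\varphi=1/(2-\beta)$. In that range, the tangent and Jensen inequalities of [2] show that multiplying each $H_{xk}$ by $t_{xk}>0$ changes $J$ by at most
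$$\sum_{x,k}\Big[P_{xk}(t_{xk}-1)+\frac{Q_{xk}}{1-\beta}\big(t_{xk}^{\beta-1}-1\big)\Big].\tag{2}$$

### 3.2. Existence of best approximations

Finesso and Spreij [6] proved existence for $\beta=1$. Lim and Comon [7] proved it for nonnegative tensors under any norm and, with an additional assumption, under Bregman divergences. The standard argument uses bounded sublevel sets. It covers all $\beta\ge0$, because $d_\beta(Y|X)\to\infty$ as $X\to\infty$, but it does not apply when $\beta<0$.

Nonexistence is known for signed tensors [8] and for matrices with missing entries [9, Example 2]. Our smallest example uses the $2\times2$ degeneration of [9]. The new difficulty is that, by (1), a large finite entry is strictly better than an infinite one. This advantage has to be outweighed by the cost on the other entries.

## 4. EXACT RANGE OF EXISTENCE

Call $(\beta,K)$ *regular* if
$$K=1,\qquad\text{or}\qquad K\in\{2,3\},\ \beta>-1,\qquad\text{or}\qquad K\ge4,\ \beta\ge0.$$

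**Theorem 1.**

*(i) Let $(\beta,K)$ be regular. For every positive $Y$, the infimum $J_{\inf}$ is attained on $\mathcal M$, and $\{X\in\mathcal M:J(X)\le J_{\inf}+\eta\}$ is bounded for some $\eta>0$.*

*(ii) Let $(\beta,K)$ be not regular. For some $\Omega,T$, there is a nonempty open set of positive matrices $Y$ for which $J_{\inf}$ is not attained on $\mathcal M$. For each such $Y$ there is $\eta>0$ such that every run of AUX from positive factors with $J<J_{\inf}+\eta$ satisfies $\max_{x,y}(HU)_{xy}\to\infty$.*

Lemma 1 deduces divergence from nonattainment. Lemmas 2 and 3 give existence. Lemma 4 gives the examples with $K=2,3$, and Lemmas 5–8 give those with $K\ge4$.

In all the lemmas $\beta=-b<0$. Vector inequalities are coordinatewise, and $\mathbf1$ is the all-ones vector. The letter $c$ denotes positive constants, and $\asymp$ means equality up to factors bounded away from $0$ and $\infty$.

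### 4.1. From nonattainment to divergence

**Lemma 1.** *If $J_{\inf}$ is not attained on $\mathcal M$, the conclusion about AUX in Theorem 1(ii) holds.*

*Proof.* Let $\Sigma$ be the set of nonnegative $(H,U)$ with $HU>0$ and, entrywise,
$$H\cdot\nabla_HJ=0,\qquad U\cdot\nabla_UJ=0.$$
Split $\Sigma$ according to the zero pattern of the factors. Each part is definable in the real exponential field, which is o-minimal [10]. It is therefore a finite union of connected $C^1$ manifolds [11]. The differential of $J$ vanishes along each manifold, so $J$ takes finitely many values on $\Sigma$. Choose $\eta>0$ so that all of them exceed $J_{\inf}+\eta$.

Suppose a run starting below this level has a subsequence with bounded products. After normalization and further extraction, the factors converge. Their limiting product is positive because $J$ is bounded. By (2), an update of $H$ decreases $J$ by at least
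$$\frac1{1-\varphi}\sum_{x,k}\big[(1-\varphi)P_{xk}+\varphi Q_{xk}-P_{xk}^{1-\varphi}Q_{xk}^{\varphi}\big].$$
The decreases tend to zero. The equality case of the arithmetic-geometric mean inequality thus gives $P=Q$ in the limit, that is, $H\cdot\nabla_HJ=0$.

Each $Q_{xk}/P_{xk}$ is a weighted mean of the ratios $Y_{xy}/X_{xy}$, so it is bounded along the subsequence. If $\lim P_{xk}>0$, it tends to $1$. Otherwise $W^k_{xy}\to0$ for all $y$. Hence the components have the same limits after the update of $H$, and the same argument gives $U\cdot\nabla_UJ=0$. The limit lies in $\Sigma$, contrary to the choice of $\eta$. □

### 4.2. Existence for at most three components

Let $\bar X\in\overline{\mathcal M}$ be a limit of products of positive factors, and regard rows and columns as vertices. Pass to a subsequence on which, for each $k$, all ratios among the numbers $H_{xk}$ and $1/U_{ky}$ converge in $[0,\infty]$. Ranking their orders of magnitude gives heights $p(v)\in\mathbb Z^K$ and constants $a_k(v)>0$ such that
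$$\bar X=\lim_{\theta\downarrow0}X(p,\theta),\qquad X(p,\theta)_{xy}=\sum_k\frac{a_k(x)}{a_k(y)}\,\theta^{\,p_k(y)-p_k(x)}.$$
The entry $\bar X_{xy}$ is finite exactly when $p(x)\le p(y)$, and we then call $(x,y)$ an *edge*. Since $\bar X$ is positive,
$$\text{no row }x\text{ and column }y\text{ satisfy }p_k(x)<p_k(y)\text{ for all }k.\tag{3}$$

For each $k$, define a weighted digraph $\mathcal G_k$:

- An edge with $p_k(x)=p_k(y)$ is a *tie*. It gives arcs of weight $0$ in both directions.
- Any other edge is a *link*. It gives an arc $x\to y$ of weight $1$.

Along each arc, $p_k$ increases by at least the weight. Let $D_k(y,x)$ be the largest weight of a walk from $y$ to $x$, or $-\infty$ if there is none. The *depth* of an infinite entry $(x,y)$ is $\max_kD_k(y,x)$.

**Lemma 2.** *Every infinite entry of an extended minimizer has depth at least $1/b$.*

*Proof.* Suppose $(x_0,y_0)$ has depth at most $D$, where $0<D<1/b$. Add to each $\mathcal G_k$ an arc $x_0\to y_0$ of weight $-D$. This creates no positive cycle. Let $q_k(v)$ be the largest weight of a walk ending at $v$, the usual solution of a system of difference constraints. Then $q_k$ increases by at least the weight along each arc, and $q_k(x_0)-q_k(y_0)\le D$.

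For real heights $h$, put
$$\mu(h)=\min_{\bar X_{xy}=\infty}\ \max_k\,\big(h_k(x)-h_k(y)\big).$$
We have $\mu(p)\ge1$ and $\mu(q)\le D$. Some convex combination $h$ of $p$ and $q$ therefore has $0<\mu(h)<1/b$.

On edges, $X(h,\theta)=\bar X+O(\theta)$. All other entries tend to infinity, and one of them has order $\theta^{-\mu(h)}$. By (1),
$$J(X(h,\theta))\le J(\bar X)+O(\theta)-c\,\theta^{b\mu(h)}<J(\bar X)$$
for small $\theta$, a contradiction. □

The next proof draws the edges in a plane. This idea was suggested by Schnyder's connection between three linear orders and planarity [12].

**Lemma 3.** *If $K\in\{2,3\}$ and $\bar X$ has an infinite entry, then it has one of depth at most $1$.*

*Proof.* We use only (3). For $K=2$ we may duplicate a height coordinate, so let $K=3$. Suppose all depths are at least $2$.

Among all walks from a column to a row in the three digraphs, take one of largest weight $M\ge2$, say in $\mathcal G_1$. Its links $f_1,\dots,f_M$ cut it into walks of ties $\Phi_0,\dots,\Phi_M$. Each $\Phi_a$ runs from a column to a row.

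For a row $x\in\Phi_a$ and a column $y\in\Phi_{a-1}$, the entry $(x,y)$ is infinite. Maximality gives $D_1(y,x)=1$. Writing $\pi=(p_2,p_3)$, we obtain
$$\max\{D_2(y,x),D_3(y,x)\}\ge2,\qquad\text{and hence}\quad\pi(x)\not\le\pi(y).\tag{4}$$

Draw an edge $(x,y)$ as the segment from $\pi(x)$ to $\pi(y)$. Its *shadow* is its image under $p_2-p_3$. If two edges $(x,y)$ and $(x',y')$ have intersecting shadows and $p_1(x)<p_1(y')$, then $\pi(x')\le\pi(y)$. Indeed, their segments contain points $\zeta$ and $\zeta+t(1,1)$ respectively, and $t>0$ would violate (3).

Together with (4), this shows that the shadows of $f_{a-1}\cup\Phi_{a-1}$ and $\Phi_a\cup f_{a+1}$ are disjoint intervals, where undefined links are omitted.

Let $I_a$ be the shadow of $\Phi_a$. Suppose $I_{a-1}$ and $I_{a+1}$ both lie to the left of $I_a$. The shadow of $f_{a+1}$ then lies to the right of $I_{a-1}$, so the end of $f_{a+1}$ is to the right of the start of $f_a$. But the shadow of $f_a$ lies to the right of $I_{a+1}$, which gives the opposite inequality. The mirror case is the same. Thus the intervals are monotonically ordered. After exchanging coordinates $2$ and $3$ if needed, $I_0<\dots<I_M$.

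For $x,y$ as in (4), choose ties $(x,y')$ in $\Phi_a$ and $(x',y)$ in $\Phi_{a-1}$. If $p_3(x)>p_3(y)$, then $p_3(y')>p_3(x')$. The order of the shadows then gives $p_2(y')>p_2(x')$, and $(x',y')$ violates (3). Hence $D_3(y,x)\le0$, and so $D_2(y,x)\ge2$.

Finally, choose one tie $(x^a,y^a)$ in each $\Phi_a$. In $\mathcal G_2$, concatenate the heaviest walks from $y^{a-1}$ to $x^a$ with the arcs $x^a\to y^a$. The resulting walk from $y^0$ to $x^M$ has weight at least $2M>M$, a contradiction. □

### 4.3. Examples with two or three components

Let $B_r=\mathbf1\mathbf1^{\mathsf T}+\operatorname{diag}(0,1,\dots,1)$, of size $r\times r$. This matrix is invertible, and its first row and column consist of ones.

**Lemma 4.** *If $K\in\{2,3\}$ and $\beta\le-1$, nonattainment holds on a nonempty open set of positive $(K+1)\times(K+1)$ matrices.*

*Proof.* Put $r=K-1$ and
$$A=\begin{pmatrix}B_r&\mathbf1&\mathbf1\\ \mathbf1^{\mathsf T}&1&2\\ \mathbf1^{\mathsf T}&2&\infty\end{pmatrix}.$$
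Let $X$ be a positive matrix whose entries, apart from the corner, are close to those of $A$. Let $X^\circ$ be the rank-$r$ matrix agreeing with $X$ on the first $r$ rows and columns. It is positive, and its corner is close to $1$. The trailing block of $X-X^\circ$ is the Schur complement
$$\begin{pmatrix}g&u\\v&z\end{pmatrix}.$$
Here $u,v$ are close to $1$, and $g$ is a smooth function of the leading $K\times K$ block which vanishes at $A$.

If $X\in\mathcal M$, then $gz=uv$. Since $|g|$ is small and the corner of $X$ is positive, this forces $g>0$. Conversely, $g>0$ and $z=uv/g$ imply $X\in\mathcal M$, because a nonnegative matrix of rank $r\le2$ has a nonnegative factorization of inner dimension $r$ [13]. The nearby matrices with $g=0$ and infinite corner therefore belong to $\overline{\mathcal M}$.

For small $\delta>0$, consider the matrices $\hat Y$ with corner larger than $1$, other entries less than $2\delta$ away from those of $A$, and $g(\hat Y)<-\delta$. They form an open set, which is nonempty since $\partial g/\partial X_{KK}=1$. Obtain $Y$ by multiplying the last row and the last column of $\hat Y$ by $\delta^{1/\beta}$. After the same change of variables in $X$, homogeneity gives
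$$J=J_1+\delta J_2+\delta^2J_3,$$
where the three terms compare $X$ with $\hat Y$ on the leading block, the border and the corner. Evaluation at $A$ gives $J_{\inf}=O(\delta^2)$.

Suppose $X\in\mathcal M$ is a minimizer. Its leading block is within $O(\delta)$ of that of $A$, and its border is within $O(\sqrt\delta)$. Thus $g(X)>0$. Since $g(X)-g(\hat Y)>\delta$, we have $J_1(X)\ge c\delta^2$.

Move the leading block along the segment toward that of $\hat Y$ until $g=0$. This covers a fraction at least $c\,g(X)/\delta$ of the segment. The function $J_1$ is convex near $A$ and vanishes at $\hat Y$, so it decreases by at least $c\,\delta g(X)$.

Now send the corner, which is at least $uv/g(X)$, to infinity. By (1), this costs at most $O(\delta^2g(X)^b)=O(\delta^2g(X))$. For small $\delta$, the resulting element of $\overline{\mathcal M}$ has objective value below $J_{\inf}$, a contradiction. □

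### 4.4. Examples with at least four components

In view of Lemma 2, we need a limit matrix all of whose infinite entries are deep. Three components will degenerate, and the other $r=K-3$ will keep the matrix positive.

Fix an integer $L\ge\max(2,2/b)$, and put $N=2L$ and $\Delta=24N$. Let $m$ be a sufficiently large absolute multiple of $\Delta^2$. Rows and columns will be points with three coordinates, indexed modulo $3$, and $e_1,e_2,e_3$ denote the unit vectors.

**Core.** Let
$$Z=\{z\in\mathbb Z^3:z_1+z_2+z_3=0,\ \|z\|_\infty\le m\}.$$
Each $z\in Z$ gives a row $z$ and a column $z+\mathbf1$. A point of this hexagon is *interior* if $\|z\|_\infty<m$. Two points are *adjacent* if they differ by some $e_k-e_j$ with $k\ne j$.

**Centres.** For $k\in\{1,2,3\}$ and each integer $s$ with $|s|<m$, define a centre $z\in Z$ by
$$z_k=s,\qquad z_{k+1}=\lfloor(\chi m-s)/2\rfloor+2\Delta\,(s\bmod\Delta),$$
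where $\chi=1$ if $|s|\le m/4$ and $\chi=0$ otherwise. Then $|z_{k+1}|,|z_{k+2}|\le m-\Delta$, and distinct centres are at sup-distance at least $\Delta$.

To check this, note that $z/m$ lies within $O(\Delta^2/m)$ of the set of zero-sum vectors $v$ satisfying
$$\tfrac14\le|v_k|\le1,\ v_{k+1}=v_{k+2},\qquad\text{or}\qquad|v_k|\le\tfrac14,\ v_{k+1}=\tfrac12(1-v_k).$$
In the second case $v_{k+1}>v_k>v_{k+2}$. The three compact sets obtained for $k=1,2,3$ are thus disjoint, and $|v_{k+1}|,|v_{k+2}|\le5/8$ on the $k$-th one. For equal $k$ and $0<|s-s'|<\Delta$, the coordinates $k+1$ differ by at least $\Delta$.

**Gadgets.** At the centre $z$ of $(k,s)$, write $[u,v,w]=z+ue_k+ve_{k+1}+we_{k+2}$. The gadget $(k,s)$ has *ruler* rows and columns
$$R_t=\begin{cases}[t/N,\,4t,\,0]&0\le t<L\\ [t/N,\,4t,\,-4N]&L\le t<N,\end{cases}\qquad C_t=\begin{cases}[t/N,\,4t+1,\,1]&0<t\le L\\ [t/N,\,4t+1,\,1-4N]&L<t\le N.\end{cases}$$
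The row $R_0$ and the column $C_N$ already belong to the core. The pairs $(R_t,C_{t+1})$ are called *rungs*. In each rung, the row is smaller than the column in all three coordinates.

For every integer $|i|\le4N$, the gadget also has *auxiliary* rows $[0,i,-5N]$, $[0,-5N,i]$ and auxiliary columns $[1,i,5N]$, $[1,5N,i]$.

**Anchors.** Add rows $\bot_1,\dots,\bot_r$ with all coordinates $-\infty$, and columns $\top_1,\dots,\top_r$ with all coordinates $+\infty$. For $k=1,2,3$, also add:

- a row $\rho^k$ with $k$-th coordinate $1-m$ and the others $-\infty$;
- a column $\gamma^k$ with $k$-th coordinate $m$ and the others $+\infty$.

Anchor rows lie below all columns, and anchor columns lie above all rows.

Let $F=\{(x,y):x\le y\}$, and define
$$X^*_{xy}=\begin{cases}1+\#\{k:x_k=y_k\}&(x,y)\in F\\ \infty&\text{otherwise,}\end{cases}$$
except that the block $X^*_{\bot\top}$ is $B_r$. Then $X^*\in\overline{\mathcal M}$. Indeed, take the three components $\theta^{y_k-x_k}$, one all-ones component, and $r-1$ components supported on single entries, and let $\theta\downarrow0$.

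**Lemma 5.** *If $(x,y)\notin F$, then $x_k-y_k\ge1/2$ for some $k$.*

*Proof.* Suppose not. Then $0<x_k-y_k<1/2$ for some $k$, so one of the two points is a non-core ruler point of a gadget $(k,s)$. The other point is not an anchor.

It cannot belong to another gadget. The difference of the two centres has zero sum, and hence a coordinate at least $12N$, while gadget points lie within $5N$ of their centres. It is also not an auxiliary point of the same gadget, since then $x_k<y_k$. Three cases remain.

- If $x=R_{t'}$ and $y=C_t$ with $t'>t$, then $x_{k+1}-y_{k+1}\ge3$.
- If $x=R_t$ and $y$ is in the core, then $0<t<L$ and $y_k=s$. The last two offsets sum to $4t\ge4$ for $x$ and to $3$ for $y$.
- If $y=C_t$ and $x$ is in the core, then $L<t<N$ and $x_k=s+1$. These sums are $-1$ for $x$ and at most $-2$ for $y$.

In each case some coordinate of $x-y$ is at least $1$, a contradiction. □

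We next show that every sequence of factorizations approaching $X^*$ follows this geometry. Put $\Lambda=[1-m,m]\cap N^{-1}\mathbb Z$. Sequence indices are suppressed.

**Lemma 6.** *Let $X=HU\in\mathcal M$ tend to $X^*$. After extraction and renumbering of the components, there are positive sequences $\lambda_k(\tau)$, for $k\le3$ and $\tau\in\Lambda$, such that $\lambda_k(\tau)/\lambda_k(\tau+1/N)\to0$ and*
$$H_{xk}\asymp\lambda_k(x_k),\qquad U_{ky}\asymp1/\lambda_k(y_k)\tag{5}$$
*for all non-anchor points whose $k$-th coordinate lies in $\Lambda$.*

*Proof.* We may assume that $W^l_{xy}\to w^l_{xy}\in[0,\infty]$ for all indices. The identity $W^l_{xy}W^l_{x'y'}=W^l_{xy'}W^l_{x'y}$ gives
$$w^l_{x'y'}=\infty,\quad x\le y',\quad x'\le y\qquad\Longrightarrow\qquad w^l_{xy}=0.\tag{6}$$

*Step 1: numbering the components.* By (6), a component that is infinite somewhere vanishes in the limit on the block $B_r$. That block has rank $r$, so at most three components are infinite anywhere.

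For interior $o$ and $k\ne j$, consider the infinite entry
$$n(o;k,j)=(o+e_k-e_j,\ \ o-e_k+e_j+\mathbf1).$$
By (6), no component is infinite at both $n(o;k,j)$ and $n(o;k',j')$ when $k\ne k'$. Hence exactly one component is infinite at $n(o;k,j)$. It does not depend on $j$, and the three values of $k$ give three different components.

For adjacent interior points $o,o'$, (6) also separates $n(o;k,j)$ from $n(o';j,k)$. The component attached to $k$ is thus the same at $o$ and $o'$. The interior is connected, so we may give this component the number $k$ everywhere. Let $W^0$ be the sum of the other $r$ components, with limit $w^0$.

If $z,z'$ are each equal or adjacent to an interior point $o$, then (6), applied to $n(o;l,j)$, gives
$$z_l\le o_l\le z'_l\ \Longrightarrow\ w^l_{z,z'+\mathbf1}=0,\qquad\quad z_l\le o_l\ \Longrightarrow\ w^l_{z\gamma^i}=0\ \text{ for all }i.\tag{7}$$

*Step 2: the sum $W^0$.* Let $\Gamma$ be the set of the $K$ anchor columns. The restriction of $X^*$ to $\Gamma$ has rank $K$: use the rows $\bot_i$ and, for each $k$, a core row with $z_k=m$.

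Rescale the components so that each row of $U_\Gamma$ sums to one. Then $H$ is bounded. After extraction, $H$ and $U_\Gamma$ converge, and the limit of $U_\Gamma$ is invertible. Two rows $x,x'$ of $X^*$ that agree on $\Gamma$ therefore have the same limiting row of $H$.

Each of the $r$ components of $W^0$ has a nonzero limit on the block $B_r$. It thus has $\lim H_{\bot_il}>0$ for some $i$, which bounds its whole row of $U$. For such rows $x,x'$ and every $y$, it follows that
$$w^0_{xy}=w^0_{x'y},\qquad\text{and}\qquad w^l_{xy}=w^l_{x'y}\ \text{ whenever }w^l_{x\gamma}>0\text{ for some }\gamma\in\Gamma.\tag{8}$$
The transposed statements hold with the anchor rows.

Call a row or column *plain* if all its entries of $X^*$ against the anchors equal $1$. The only exceptions are $\bot_i,\top_i$ for $i\ge2$, the core rows with a coordinate $m$, and the core columns with a coordinate $1-m$. Since $w^0_{\bot_1\top_1}=1$, we obtain
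$$\begin{aligned}&w^0_{xy}=w^0_{\bot_1y}\le1&&\text{if $x$ is plain},\\ &w^0_{xy}=w^0_{x\top_1}\le1&&\text{if $y$ is plain},\\ &w^0_{xy}=1&&\text{if both are plain}.\end{aligned}\tag{9}$$

*Step 3: the core.* Let $z,z'\in Z$ satisfy $z-z'=e_k-e_j$. Let $i$ be the third index, and put $y=z'+\mathbf1$. Then $X^*_{zy}=2$, and we claim that $w^k_{zy}\ge1$.

If $z$ or $z'$ is interior, use it as $o$ in (7). With (9), this gives
$$w^k_{zy}=2-w^0_{zy}\ge1.\tag{10}$$

Otherwise both points lie on one side of the hexagon, so $z_i=z'_i=\pm m$. The map $v\mapsto\mathbf1-v$ exchanges the rows and columns of the core and of the anchors, so it suffices to treat $+m$.

The point $o=z-e_i+e_j$ is interior and adjacent to both $z$ and $z'$. By (7),
$$w^j_{zy}=w^j_{z\gamma^i}=w^k_{z\gamma^i}=0.$$
Since $X^*_{z\gamma^i}=2$, (9) gives $w^i_{z\gamma^i}\ge1$. Now (8) yields
$$w^0_{zy}+w^i_{zy}=w^0_{z'y}+w^i_{z'y}\le X^*_{z'y}=1,$$
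which proves the claim.

For each integer $s\in\Lambda$, these pairs form a zigzag path through all core rows and columns with $k$-th coordinate $s$. This defines $\lambda_k(s)$ and gives (5) on the core. For interior $z$, (9) gives $w^k_{z,z+\mathbf1}=0$. Hence $\lambda_k(s)/\lambda_k(s+1)\to0$.

*Step 4: auxiliary points.* Let $y$ be an auxiliary column of gadget $(k,s)$. Its coordinate sum $\sigma$ lies in $[N+1,9N+1]$. For each $j$, put
$$x^j=y-e_{j'}-(\sigma-1)e_{j''},\qquad\{j,j',j''\}=\{1,2,3\},\quad j''\ne k.$$
These are core rows with all coordinates in $\Lambda$, and $X^*_{x^jy}=2$.

For $l\ne j$, Step 3 gives $H_{x^jl}/H_{x^ll}\to0$, while $W^l_{x^ly}$ is bounded. Thus $w^l_{x^jy}=0$, and (9) gives $1\le w^j_{x^jy}\le2$. This proves (5) for $y$.

For an auxiliary row $x$ with coordinate sum $\sigma$, use the core columns $x+e_{j'}+(2-\sigma)e_{j''}$ in the same way.

*Step 5: rulers.* All gadget points are plain. Let $x=R_t$ with $0<t<N$, and let $j\ne k$. Take the auxiliary column $y$ with $y_j=x_j$ and remaining offset $5N$. Then $y'=y+e_j$ is also auxiliary, $X^*_{xy}=2$, and $X^*_{xy'}=1$.

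By (9), $w^l_{xy'}=0$ for $l=1,2,3$. For $l\ne j$ we have $U_{ly}\asymp U_{ly'}$, so $w^l_{xy}=0$. Hence $w^j_{xy}=1$, which proves (5) for $R_t$ in coordinate $j$. The same argument with auxiliary rows treats $C_t$.

At the entry $(R_t,C_t)$, of value $2$, the components $j\ne k$ now vanish in the limit. Thus $w^k=1$ there. Setting $\lambda_k(s+t/N)=H_{R_tk}$ completes (5).

Finally, every rung has $X^*=w^0=1$, and hence $w^k=0$. This gives $\lambda_k(\tau)/\lambda_k(\tau+1/N)\to0$. □

For matrices close to $X^*$ on $F$, define the sum of Schur complements
$$g(X)=\sum_{\text{rungs }(x,y)}\big(X_{xy}-X_{x\top}X_{\bot\top}^{-1}X_{\bot y}\big).$$
Then $g(X^*)=0$, and the differential of $g$ at $X^*$ is
$$\ell(E)=\sum_{\text{rungs }(x,y)}\big(E_{xy}-E_{x\top_1}-E_{\bot_1y}+E_{\bot_1\top_1}\big).$$

**Lemma 7.** *For the sequence in Lemma 6, there are positive numbers $\varepsilon\to0$ and matrices $S\in\overline{\mathcal M}$, infinite exactly off $F$, such that eventually:*

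*(a) $X_{xy}\ge c\,\varepsilon^{-L}$ off $F$;*

*(b) $E=(X-S)|_F$ is $O(\varepsilon)$, and $g(S)=0$;*

*(c) $\ell(E)\ge c\,\varepsilon$.*

*Proof.* Let $\varepsilon$ be the largest of the ratios $\lambda_k(\tau)/\lambda_k(\tau+1/N)$. Off $F$, Lemma 5 gives a coordinate with $x_k-y_k\ge L/N$. Both coordinates lie in $\Lambda$, and neither point is an anchor. Thus (5) proves (a).

Let $\bar v$ denote the point $v$ with its coordinates truncated to $[1-m,m]$. A row with $x_k\le1-m$ lies below a core column of $k$-th coordinate $1-m$. A column with $y_k\ge m$ lies above a core row of $k$-th coordinate $m$. With (5), this gives $H_{xk}=O(\lambda_k(\bar x_k))$ and $U_{ky}=O(1/\lambda_k(\bar y_k))$ for all points. Hence
$$W^k_{xy}=O\big(\varepsilon^{N(\bar y_k-\bar x_k)}\big)\quad\text{on }F.\tag{11}$$

Define
$$S_{xy}=\lim_{\theta\downarrow0}\Big(W^0_{xy}+\sum_{k=1}^3\theta^{\bar y_k-\bar x_k}W^k_{xy}\Big).$$
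This is a limit of elements of $\mathcal M$, and it is infinite off $F$. On $F$, the difference $E_{xy}$ is the sum of the $W^k_{xy}$ with $\bar x_k<\bar y_k$. So $E\ge0$ and $E=O(\varepsilon)$, and $S$ is eventually positive.

For a rung $(x,y)$, we have $S=W^0$ on the rows $x,\bot_1,\dots,\bot_r$ and the columns $y,\top_1,\dots,\top_r$. This submatrix has rank at most $r$, so its Schur complement is zero. This proves (b).

For (c), take a rung $(x,y)$ of gadget $(k,s)$. By (11), $E_{x\top_1}=O(\varepsilon^2)$ unless $x_k=m-1/N$. In that case $y=C_N$ and $E_{x\top_1}=W^k_{x\top_1}+O(\varepsilon^2)$. The point $y-\mathbf1$ is interior. For the core row $z=y-\mathbf1+e_k-e_{k+1}$, (9) and (10) give
$$w^k_{zy}=2-w^0_{z\top_1}\ge1+w^k_{z\top_1}\ge2w^k_{z\top_1}.$$
Thus $U_{k\top_1}/U_{ky}\le1/2+o(1)$, and
$$E_{x\top_1}\le(\tfrac12+o(1))W^k_{xy}+O(\varepsilon^2).$$

Symmetrically, $E_{\bot_1y}=O(\varepsilon^2)$ unless $y_k=1-m+1/N$, and then it obeys this last bound. No rung has both exceptions. Each rung therefore contributes at least $W^k_{xy}/3-O(\varepsilon^2)$ to $\ell(E)$. By (5), the largest $W^k_{xy}$ over the rungs has order $\varepsilon$, which proves (c). □

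**Lemma 8.** *If $K\ge4$ and $\beta<0$, nonattainment holds on a nonempty open set of positive matrices.*

*Proof.* Use the inner product $\langle V,V'\rangle=\sum_F(X^*_{xy})^{\beta-2}V_{xy}V'_{xy}$, and write $\ell=\langle G,\cdot\rangle$. For small $\delta>0$, consider the nonempty open set of positive $Y$ with
$$\|(Y-X^*)|_F+\delta G\|<\delta^2,\qquad Y_{xy}^\beta<\delta^3\ \text{ off }F.$$
Suppose that, along a sequence $\delta\to0$, some $Y$ in this set has a minimizer $X\in\mathcal M$. Taylor expansion gives
$$J(X)\le J(X^*)=\tfrac12\delta^2\|G\|^2+o(\delta^2).$$
Hence $X\to X^*$ on $F$. This also holds off $F$, because $d_\beta(Y|X)\to\infty$ when $Y\to\infty$ and $X$ stays bounded.

Put $V=(X-X^*)|_F/\delta$. The same expansion gives $\|V+G\|^2\le\|G\|^2+o(1)$. So $V$ is bounded, and
$$\|V\|^2+2\ell(V)\le o(1).$$
After extraction, Lemma 7 gives
$$\delta\,\ell(V)+O(\delta^2)=g(X)=g(S)+\ell(E)+o(\varepsilon)\ge c\,\varepsilon.$$
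These two inequalities imply $V\to0$, and then $\varepsilon=o(\delta)$.

We have $\partial_Xd_\beta(Y|X)=X^{\beta-2}(X-Y)$. On the segment from $S|_F$ to $X|_F$, the part of $J$ indexed by $F$ therefore has differential $\delta\ell+o(\delta)$. Replacing $X$ by $S$ saves at least $c\,\delta\varepsilon$ on $F$.

By (1) and Lemma 7(a), the replacement costs at most
$$O(\varepsilon^{Lb})=O(\varepsilon^2)=o(\delta\varepsilon)$$
off $F$. Thus $J(S)<J_{\inf}$ eventually, a contradiction. For all small enough $\delta$, no matrix in the open set has a minimizer. □

### 4.5. Proof of the main result

*Proof of Theorem 1.* For $\beta\ge0$, the sublevel sets of $J$ in $\mathcal M$ are compact, and (i) follows.

Let $(\beta,K)$ be regular with $\beta<0$. If $K=1$, (3) excludes links, so every depth is at most $0$. If $K\in\{2,3\}$, any extended minimizer with an infinite entry has one of depth at most $1<1/b$, by Lemma 3. In both cases, Lemma 2 shows that all extended minimizers are finite. This proves attainment.

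If every set $\{J\le J_{\inf}+\eta\}$ were unbounded, compactness would give an extended minimizer with an infinite entry. This completes (i).

Part (ii) follows from Lemmas 4, 8 and 1. □

## 5. SIZE OF THE EXAMPLES

For $\beta\le-1$, Lemma 4 gives examples of size $3\times3$ with $K=2$. As $\beta$ approaches $0$ from below, the examples must grow, and polynomial growth suffices.

**Proposition 1.** *Let $\beta=-b<0$. For any $K$, nonattainment on positive data requires $\min(\Omega,T)\ge1+1/b$. For $K\ge4$, it occurs on an open set with $\Omega=T=K+O(1+b^{-4})$.*

*Proof.* A walk of weight $D$ from a column to a row visits $D+1$ distinct heights, each containing a row and a column. Every depth is thus at most $\min(\Omega,T)-1$, and Lemma 2 gives the lower bound.

The construction of Section 4.4 has $O(m^2+mN)=O(N^4)$ rows besides its $K$ anchor rows, and equally many columns. We may take $N=O(1+1/b)$. □

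## 6. CONCLUSIONS

We classified the pairs $(\beta,K)$ for which NMF with β-divergence has a solution for all positive data. The threshold is $\beta=-1$ for two or three components, and $\beta=0$ from four components on.

Outside the regular range, our examples have no stationary point with objective value near the infimum. Hence no monotone algorithm for the unmodified problem can converge to a stationary point from all positive initializations, whatever its exponent or auxiliary function.

The divergence result concerns runs that get close enough to the infimum. We have not determined whether AUX keeps $HU$ bounded from every positive initialization in the regular cases with $\beta<0$, nor the exact growth rate in Proposition 1.
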